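\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Bco}{B_{\mathrm{co}}}
\newcommand{\tr}{\operatorname{tr}}

\title{Lower Bounds for Combined AMG and ILU Preconditioning in Reservoir Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu et al.\ combined classical algebraic multigrid with an incomplete factorization and observed robust convergence for mixed-hybrid pressure equations. We determine the order of the worst-case iteration count of this method. Fix any strength threshold in $(0,1)$, level of fill, number of smoothing sweeps, and cycle index. On a uniform periodic tetrahedral mesh with $N$ unknowns, we construct anisotropic permeabilities of contrast polynomial in $N$ for which the preconditioned conjugate gradient method needs $\Omega(N)$ iterations to halve the error, given a small reaction coefficient and a worst-case right-hand side. The factorization orders the cell pressures first; all other orderings and all ties in the coarsening are arbitrary. Yet every level has bounded stencils and a uniformly convergent two-level method. With larger contrast and stencils, the condition number reaches $N^{\Omega(\log N)}$. Both bounds also hold for seven-point M-matrices.
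\end{abstract}

\section{Introduction}
A reservoir simulator spends much of its time on elliptic pressure equations whose coefficients vary over many orders of magnitude. One therefore wants a preconditioner for which the preconditioned conjugate gradient (PCG) method is insensitive both to the number $N$ of unknowns and to the permeability.

Hu, Wu, Wu, Xu, Zhang, Zhang, and Zikatanov~\cite{Hu} proposed placing one step of incomplete factorization (ILU) between two cycles of classical algebraic multigrid (AMG). They proved that the resulting preconditioner $\Bco$ is symmetric positive definite (SPD) and, under suitable assumptions, no worse than its components. Their experiments suggest more: on mixed-hybrid discretizations with up to four million unknowns and large jumps, PCG needed between 14 and 28 iterations. This raises the question of whether their estimates can be improved to a proof of robustness.

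The theory of classical AMG is mainly a two-level theory~\cite{Brandt,RS,XZ}, and two-level bounds need not extend to many levels. The standard example is piecewise constant interpolation for the one-dimensional Laplacian, whose V-cycle contracts only by $1-O(h)$; see~\cite{Brandt,RS,Stuben}. Conditions under which two-level bounds do extend are given in~\cite{NN10,Notay}, and Wong~\cite{Wong} constructs divergent V-cycles for cell-centered hierarchies with rediscretized coarse operators. In these counterexamples the hierarchy is prescribed by hand. They do not show that the Ruge--St\"uben setup would ever choose a bad hierarchy, that ILU would fail to repair it, or that PCG would suffer from more than a few outlying eigenvalues. We know of no earlier result that does.

In this paper, we show that all three can happen together. For the discretization and the components used in~\cite{Hu}, PCG can need $\Omega(N)$ iterations (Theorem~\ref{thm:iter}). Hence the best bound that is independent of the permeability is, up to a constant, termination in $N$ steps. The condition number can grow faster than every power of $N$ (Theorem~\ref{thm:cond}). The examples have periodic boundary conditions, a small reaction term, and strongly anisotropic permeabilities whose contrast grows with $N$. The factorization takes the cell pressures first.

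As in the standard example, the damage is done by one-sided interpolation. It is also well understood that connections which are individually weak may be large in sum; the two-level estimates in~\cite{RS} depend on that sum. Our contribution is a medium that forces the setup to ignore such a sum on level after level. Each occurrence multiplies the condition number by a constant that we are free to choose, while the size of the medium only doubles.

Section~2 specifies the method, and Section~3 gives the model problem and the results. The example is built in Section~4 and analyzed in Section~5. Section~6 lists what remains open.

\section{The combined preconditioner and its components}
Let $A$ be an SPD matrix of order $N$, with energy inner product $(\cdot,\cdot)_A$ and norm $\|\cdot\|_A$. An asterisk denotes the adjoint in this inner product. For a symmetric multigrid cycle $S$ and an SPD preconditioner $B$, the three preconditioners of~\cite{Hu} that we study are defined by
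\[
\begin{gathered}
I-\Bco A=(I-SA)(I-BA)(I-SA),\\
I-\widetilde SA=(I-SA)^2,\qquad \widehat B=\widetilde S+B .
\end{gathered}
\]

\subsection{Incomplete factorization}
An incomplete Cholesky factorization performs symmetric Gaussian elimination and discards every update outside a prescribed pattern. We let $B$ be the inverse of the level-of-fill factorization IC($k$) of $A$. Its pattern is symmetric, contains the nonzero positions of $A$, and contains only pairs at distance at most $k+1$ in the graph of $A$. We use nothing else about it.

We need the following theorem of Meijerink and van der Vorst~\cite{MV}. Let $\Sigma$ be SPD with nonpositive off-diagonal entries. For any ordering and symmetric pattern, its incomplete factorization $M=\Sigma+\Delta$ has positive pivots. The matrix $\Delta$, which collects the discarded updates, and the matrix $M^{-1}$ are entrywise nonnegative. The eigenvalues of $M^{-1}\Sigma$ lie in $(0,2)$.

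\subsection{Classical algebraic multigrid}
We number the levels from the finest, so $A_0=A$. Given $A_l=(a_{ij})$ and a threshold $\theta\in(0,1)$, the setup of~\cite{RS} proceeds as follows.
\begin{enumerate}
\item \textbf{Strength.} Put $\mathcal S_i=\{j\ne i:-a_{ij}\ge\theta\max_{t\ne i}(-a_{it})\}$. We say that $i$ \emph{depends} on each $j\in\mathcal S_i$.
\item \textbf{First pass.} Initially all points are undecided. The measure of $i$ is the number of undecided points that depend on $i$, plus twice the number of F-points that do. Repeatedly make an undecided point of largest measure a C-point, and make the undecided points that depend on it F-points.
\item \textbf{Second pass.} Further C-points are added only if some F-point $i$ depends on an F-point $j$ and $\mathcal S_i\cap\mathcal S_j$ contains no C-point. This never occurs in our examples.
\item \textbf{Interpolation.} Let $\mathcal C_i$ and $\mathcal F_i$ be the C- and F-points in $\mathcal S_i$. The matrix $P_l$ keeps the values at C-points and interpolates an F-point $i$ from $j\in\mathcal C_i$ with weight
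\begin{equation}\label{eq:interp}
-\Big(a_{ij}+\sum_{t\in\mathcal F_i}\frac{a_{it}a_{tj}}{\sum_{j'\in\mathcal C_i}a_{tj'}}\Big)\Big/\Big(a_{ii}+\sum_{t\notin\mathcal S_i,\,t\ne i}a_{it}\Big).
\end{equation}
Finally, $A_{l+1}=P_l^\top A_lP_l$.
\end{enumerate}
The setup may stop on any level $l_c$ with at most $N^{1/3}$ unknowns, and that level is solved exactly.

The columns of $I_l=P_0\cdots P_{l-1}$ are the \emph{basis vectors} of level $l$. Let $V_l$ be their span and $\Pi_l$ the $A$-orthogonal projection onto $V_l$. Relaxing the unknown with basis vector $\varphi$ multiplies the error by $I-\pi_\varphi$, where $\pi_\varphi$ is the $A$-orthogonal projection onto $\varphi$. Let $R_l$ be the product of these factors over $\nu$ Gauss--Seidel sweeps on level $l$. The cycle of index $\gamma$ is
\begin{equation}\label{eq:cycle}
E_{l_c}=I-\Pi_{l_c},\qquad E_l=R_l^*E_{l+1}^\gamma R_l,\qquad I-SA=E_0 .
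\end{equation}
The V-cycle of~\cite{Hu} has $\nu=\gamma=1$. The \emph{two-level factor} $\rho_l$ is the norm of $R_l^*(I-\Pi_{l+1})R_l$ on $V_l$.

\section{A model problem and the main results}
\subsection{The mixed-hybrid system}
Let $m=2^r$, and consider
\[
-\nabla\cdot(a\nabla p)+cp=f
\]
on $[0,m]^3$ with periodic boundary conditions and a constant $c>0$. The unit cube with lowest corner $n$ is divided into the six tetrahedra with vertices
\begin{equation}\label{eq:tet}
n,\quad n+e_i,\quad n+e_i+e_j,\quad n+e_i+e_j+e_t,\qquad \{i,j,t\}=\{1,2,3\}.
\end{equation}
The permeability is a constant SPD tensor $a_T$ on each tetrahedron $T$. Its \emph{contrast} is $\max_T\lambda_{\max}(a_T)/\min_T\lambda_{\min}(a_T)$.

On tetrahedra, the element of~\cite{Hu} is the lowest-order Raviart--Thomas element. As in~\cite[Section~5]{Hu}, we eliminate the fluxes and keep one pressure $p_T$ per cell and one multiplier $\lambda_f$ per face. Thus $N=18m^3$, and for $v=(p,\lambda)$,
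\begin{equation}\label{eq:form}
(Av,v)=\sum_T\max_{\mathbf w\in RT_0(T)}\Big\{2\int_{\partial T}(\lambda-p_T)\,\mathbf w\cdot\mathbf n-\int_Ta_T^{-1}\mathbf w\cdot\mathbf w\Big\}+c\sum_T|T|p_T^2 .
\end{equation}
In IC($k$), the cells precede the faces, as in the block form displayed in~\cite{Hu}. A \emph{realization} of the method is any choice of the orderings within these two blocks, the ties in the first pass, the Gauss--Seidel orderings, and $l_c$.

\subsection{Limits on the effectiveness of $\Bco$}
Throughout, $\theta\in(0,1)$ and the integers $k\ge0$ and $\nu,\gamma\ge1$ are fixed. Constants denoted by $C$ depend only on them, and $m$ is any sufficiently large power of two. PCG is run in exact arithmetic from a zero initial guess.

\begin{theorem}\label{thm:iter}
There is a permeability of contrast at most $N^C$ such that the following hold for all sufficiently small $c>0$ and every realization.
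\begin{enumerate}
\item[(i)] Each coarsening step at least halves the number of unknowns, each $A_l$ has at most $C$ nonzeros per row, and $\rho_l\le1-1/C$. Moreover, $B$ exists and $\|I-BA\|_A<1$.
\item[(ii)] For each of $\Bco$, $\widehat B$, and $\widetilde S$, there is a right-hand side for which PCG needs more than $N/C$ iterations to halve the $A$-norm of the error.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:cond}
There is a permeability of contrast at most $N^{C\log N}$ such that, for all sufficiently small $c>0$ and every realization,
\[
\kappa(\Bco A),\ \kappa(\widehat BA),\ \kappa(\widetilde SA)\ \ge\ N^{(\log_2N)/80}.
\]
Here each coarsening step at least halves the number of unknowns, $\rho_l\le1-N^{-4}$, and $\|I-BA\|_A<1$.
\end{theorem}

\begin{remark}\rm
For hierarchies with the properties listed in Theorem~\ref{thm:cond}, the order $\log N$ of the exponent is optimal. To see this, let $1-\delta_l$ be the norm of $E_l$ on $V_l$. Then $E_{l+1}^\gamma\le(1-\delta_{l+1})I+\delta_{l+1}(I-\Pi_{l+1})$, which gives the familiar recursion $\delta_l\ge(1-\rho_l)\delta_{l+1}$. Since $-I\le E_0(I-BA)E_0\le(1-\delta_0)I$, we obtain
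\[
\kappa(\Bco A)\le2\prod_{l<l_c}(1-\rho_l)^{-1}=N^{O(\log N)}.
\]
\end{remark}

\section{Construction of the example}
In Sections~\ref{sec:graph}--\ref{sec:weights}, we run the setup with $c=0$, so that all row sums vanish. We restore $c>0$ in Section~\ref{sec:c}.

\subsection{From the hybrid system to a weighted graph}\label{sec:graph}
The first lemma is a form of the known relation between mixed and nonconforming elements~\cite{AB,Marini}. Let $\lambda_T\in\mathbb R^4$ hold the multipliers of $T$, and let $\bar\lambda_T$ be their mean.

\begin{lemma}\label{lem:local}
Let $Z_T$ be a positive semidefinite $4\times4$ matrix whose kernel consists of the constants, and let $Z_T^+$ be its pseudoinverse. There is an SPD tensor $a_T$ for which the maximum in~\eqref{eq:form} equals
\[
\lambda_T^\top Z_T\lambda_T+\sigma_T(p_T-\bar\lambda_T)^2,\qquad \sigma_T=20/\tr Z_T^+ .
\]
The eigenvalues of $a_T$ agree, up to absolute constant factors, with the nonzero eigenvalues of $Z_T$.
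\end{lemma}
\begin{proof}
Let $x_T$ and $x_f$ be the centroids of $T$ and its faces. The $4\times3$ matrix $Y$ with rows $(x_f-x_T)^\top$ has range $\mathbf 1^\perp$, and $\int_T(x-x_T)(x-x_T)^\top=\frac9{20}|T|Y^\top Y$. Put $a_T=|T|^{-1}Y^\top Z_TY$. The last assertion holds because all tetrahedra are congruent.

Write $\lambda_T=\bar\lambda_T\mathbf 1+Y\xi$ and $\mathbf w=\mathbf w_0+\beta(x-x_T)$. As $\mathbf w\cdot\mathbf n$ is constant on each face, we may replace $\lambda$ by $\bar\lambda_T+\xi\cdot(x-x_T)$ and use the divergence theorem. The expression in braces becomes
\[
2|T|\,\xi\cdot\mathbf w_0-|T|\,a_T^{-1}\mathbf w_0\cdot\mathbf w_0+6|T|\beta(\bar\lambda_T-p_T)-\tfrac9{20}|T|^2\beta^2\tr Z_T^+ .
\]
Maximizing over $\mathbf w_0$ and $\beta$ gives the formula.
\end{proof}

The next lemma lets us control the setup.

\begin{lemma}\label{lem:star}
Suppose that $A_l$ has zero row sums and that its unknowns are divided into groups of at least two, each with a center. Suppose that every noncentral member depends on its center and on nothing else, and that each center depends on a nonempty subset of its own group. Then every group contains exactly one C-point, and $P_l$ copies its value to the whole group.
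\end{lemma}
\begin{proof}
Different groups do not interact in the first pass. In a group of two, the member selected first makes the other an F-point. In a larger group, the center has measure at least two and the others at most one. So the center is selected first, and the others become F-points. Each F-point now depends on a single point, which is a C-point. The second pass does nothing, and~\eqref{eq:interp} equals one.
\end{proof}

Exactly two edges of the tetrahedron~\eqref{eq:tet} are diagonals of unit squares, and each face contains exactly one of them. Each such diagonal is surrounded by four tetrahedra and four faces. We call these four faces, in cyclic order, a \emph{ring}. The rings partition the faces. Every $T$ has two adjacent faces $f,f'$ of one ring and two adjacent faces $g,g'$ of another. Let $\Gamma$ be the graph whose vertices are the rings and whose edges are the tetrahedra.

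Given edge weights $w_T>0$ and a number $H\ge N\max_Tw_T$, define $a_T$ through
\begin{equation}\label{eq:Z}
\lambda_T^\top Z_T\lambda_T=H(\lambda_f-\lambda_{f'})^2+H(\lambda_g-\lambda_{g'})^2+\frac{w_T}4\sum_{i\in\{f,f'\}}\sum_{j\in\{g,g'\}}(\lambda_i-\lambda_j)^2 .
\end{equation}
The nonzero eigenvalues of $Z_T$ are $w_T$ and, twice, $2H+w_T/2$. Hence $10w_T\le\sigma_T\le20w_T$. The off-diagonal entries of $A$ that belong to $T$ are
\begin{equation}\label{eq:entries}
a_{ff'}=a_{gg'}=-H+\frac{\sigma_T}{16},\qquad a_{fg}=\frac{\sigma_T}{16}-\frac{w_T}4,\qquad a_{Tf}=-\frac{\sigma_T}4,
\end{equation}
and likewise for the other pairs. None of them vanishes.

\begin{lemma}\label{lem:two}
In every realization, $V_2$ consists of the vectors that are constant on each ring and satisfy $p_T=\bar\lambda_T$, and $A_2$ is the Laplacian of $\Gamma$ with weights $w_T$. All basis vectors of levels $0$ and $1$ have entries in $[0,1]$.
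\end{lemma}
\begin{proof}
By~\eqref{eq:entries}, a face depends exactly on its two neighbors in its ring, and a cell depends on its four faces. Cells therefore have measure zero. An undecided face has no C-point among its two ring neighbors, so its measure is positive. Hence no cell is selected while a face is undecided. The C-faces of a ring form a maximal independent set, that is, an opposite pair. Thus each cell has two C-faces, say $f$ and $g$, and is an F-point. Since $f'$ depends on $f$ and $g'$ on $g$, the second pass does nothing.

By~\eqref{eq:interp}, an F-face receives a convex combination of its two ring neighbors. A cell receives $\lambda_f$ with weight
\[
\frac14\Big(1+\frac{a_{f'f}}{a_{f'f}+a_{f'g}}+\frac{a_{g'f}}{a_{g'f}+a_{g'g}}\Big)=\frac12,
\]
and $\lambda_g$ with the same weight.

Level $1$ has two unknowns $x,y$ per ring. The terms with coefficient $H$ contribute $H'(x-y)^2$ to the energy, where $H\le H'\le2H$. All other terms contribute $O(H/N)$ to each entry of $A_1$. Lemma~\ref{lem:star} applies to these pairs and gives the description of $V_2$. On $V_2$, the energy of $T$ is $w_T(\lambda_f-\lambda_g)^2$.
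\end{proof}

\subsection{The intended coarse grids}\label{sec:plan}
Let $Q_i(n)$ be the ring of the unit square that is normal to $e_i$ and has lowest corner $n$. By~\eqref{eq:tet}, the edges of $\Gamma$ join $Q_t(n)$ to $Q_i(n+e_i)$ for $t\ne i$. Define the \emph{site} $n$ to be
\[
\{Q_3(n),\ Q_1(n+e_1),\ Q_2(n+e_2)\}.
\]
The sites partition the vertices of $\Gamma$. Sites $n$ and $n+e_i$, $i=1,2$, are joined by exactly one edge, so each horizontal layer of sites is a square lattice. The remaining edges between sites connect consecutive layers and change each coordinate by at most one.

Choose a power of two $D\ge4k+8$. Let $s$ be the least integer with $(3/2)^s\ge2D$, and put $b=s+3$. Cut each layer into \emph{strips} of $m\times D$ sites, and each strip into \emph{slots} of $2^s\times D$ sites. A slot is either \emph{solid} ($\blacksquare$) or \emph{split} ($\equiv$) into its $D$ rows of length $2^s$.

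Assign to each strip a \emph{depth} $J$ with $1\le J\le r-s-1$, and cut the strip into \emph{chains} of $2^{J+1}$ slots. A chain consists of \emph{compartments} $X_0,\dots,X_J$:
\[
\underbrace{\blacksquare\,\blacksquare\cdots\blacksquare\,\blacksquare}_{X_0}\;
\underbrace{\blacksquare\,\blacksquare}_{X_1}\;
\underbrace{{\equiv}\,\blacksquare}_{X_2}\;
\underbrace{{\equiv}\,{\equiv}\,\blacksquare\,\blacksquare}_{X_3}\;\cdots\;
\underbrace{{\equiv}\cdots{\equiv}\,\blacksquare\cdots\blacksquare}_{X_J}.
\]
Here $X_0$ has $2^J$ solid slots and $X_1$ has two. For $j\ge2$, $X_j$ has $2^{j-2}$ split slots, whose rows form $D$ parallel \emph{wires}, followed by $2^{j-2}$ solid slots, which form its \emph{hub}.

We now define nested partitions of the vertices of $\Gamma$, beginning with single vertices on level $2$. Each step merges the current parts in groups of at least two, and each group has a center adjacent to all its other members.
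\begin{enumerate}
\item[(a)] \emph{Level $2$ to $3$.} Form the sites, with centers $Q_3(n)$.
\item[(b)] \emph{Level $3$ to $b$.} Contract into a single part each row of a split slot, each compartment $X_1$, and each remaining solid slot. Each of these sets is traversed by a path of $\ell$ sites with $2^s\le\ell\le3^s$. Such a path can be cut into $\ell'=\max\{2^{s-1},\lceil\ell/3\rceil\}$ consecutive pairs and triples, and $2^{s-1}\le\ell'\le3^{s-1}$. By induction, the contraction can be done in exactly $s$ steps.
\item[(c)] \emph{Level $b+t-1$ to $b+t$, for $1\le t\le J$.} Before this step, $X_t$ is a single part. The compartment $X_0$ and the wires and hubs of the $X_j$ with $j>t$ are cut into runs of $2^{t-1}$ slots, and $X_1,\dots,X_{t-1}$ are attached to the last run of $X_0$. Pair consecutive runs of $X_0$, and add $X_t$ to the last pair, with the last run as center. If $t<J$, group the $D$ wires of $X_{t+1}$ with its hub as center. For $j>t+1$, pair consecutive runs within each wire and hub of $X_j$.
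\item[(d)] \emph{After level $b+J$.} Each chain is now a single part. Pair consecutive parts until the strip is a single part. This happens on level $r+2$, whatever the depth. Then pair consecutive parts until each layer is a single part, and finally until one part remains. Call the last level $L$; then $L\le3r+2$.
\end{enumerate}
Every part has one of three types:
\begin{enumerate}
\item[I.] It contains some but not all of a compartment. There is only one such compartment.
\item[II.] It is a compartment $X_t$ with $t\ge1$. This occurs only on level $b+t-1$.
\item[III.] It is a union of chains.
\end{enumerate}
Level $r+2$ has $m^2/D\ge4m>N^{1/3}$ parts. So on any level with at most $N^{1/3}$ parts, all parts have type~III.

\subsection{The permeability}\label{sec:weights}
Assign to each chain a \emph{ratio} $q\in[1/9,\theta D/2]$. Let $\Theta$ be the largest value of $q^J$ and $q^{-J}$ over all chains. Put $\Lambda_l=N(4/\theta)^{L-l}$, so that $\Lambda_0\le N^C$, and let
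\[
K>2N\Lambda_0\Theta/\theta,\qquad H=NK\Lambda_0 .
\]
We fix $K$ in Proposition~\ref{prop:eig}.

An edge of $\Gamma$ is \emph{inner} if both ends lie in one compartment. The $D$ edges between the last slot of $X_{j-1}$ and the first slot of $X_j$ are \emph{contacts}. All other edges are \emph{outer}. For each noncentral member of a group on level $l$, other than a part of type~II, choose one edge to its center and call it a \emph{link of level $l$}. We choose an inner edge for type~I; for type~III the edge is outer. Set
\[
w_T=\begin{cases}
K\Lambda_l&\text{for inner links of level }l,\\
K&\text{for the other inner edges},\\
q^j/D&\text{for contacts between $X_{j-1}$ and $X_j$},\\
\Lambda_l/K&\text{for outer links of level }l,\\
1/K&\text{for the other outer edges}.
\end{cases}
\]
The contrast is at most $CHK$. The total weight $\omega$ of the outer edges satisfies
\begin{equation}\label{eq:omega}
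\omega\le N\Lambda_0/K<\theta/(2\Theta).
\end{equation}

\begin{lemma}\label{lem:plan}
In every realization and on every level $l\ge2$, the basis vectors are the indicators of the parts defined in Section~\ref{sec:plan}, regarded as elements of $V_2$.
\end{lemma}
\begin{proof}
The case $l=2$ is Lemma~\ref{lem:two}. Assume the claim for some $l<L$. Then $-a_{ij}$ is the total weight between parts $i$ and $j$. We check the hypotheses of Lemma~\ref{lem:star} row by row.

A part of type~I is incident to an inner link of level $l$. If the part is noncentral, there is exactly one, and it leads to the center. If the part is a center, all such links lead into its group. The inner links form a spanning tree of each compartment, and a part meets that tree in a subtree. So two parts are joined by at most one inner link. Every edge that is not an inner link has weight at most $K$. Hence each off-diagonal entry of the row that does not contain a link of level $l$ has modulus at most
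\[
K\Lambda_{l+1}+NK\le\tfrac12\theta K\Lambda_l ,
\]
and it falls strictly below the threshold.

For a part of type~III, all edges that leave it are outer, and the outer links form a spanning tree on the set of chains. The same argument applies with $1/K$ in place of $K$.

A part $X_t$ of type~II is joined to its center with weight at least $q^t$. If $t<J$, the $D$ wires of $X_{t+1}$ are still distinct parts. So every other off-diagonal entry of its row has modulus at most $q^{t+1}/D+\omega$. By~\eqref{eq:omega} and $q\le\theta D/2$, this is less than $\theta q^t$.
\end{proof}

\begin{remark}\rm
The last paragraph is the source of the failure. When $q$ is large, $X_t$ is tied $q$ times more strongly to $X_{t+1}$ than to $X_{t-1}$. The setup sees the stronger tie in $D$ pieces and ignores it. One level later the pieces have merged, and their sum is the only strong connection of $X_{t+1}$.
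\end{remark}

\subsection{The reaction term and the two-level factors}\label{sec:c}
From now on, a superscript $\circ$ marks objects computed with $c=0$, and $(u,v)_\circ=(A^\circ u,v)$. We let $c\to0^+$ with everything else fixed. There are finitely many realizations, so the limit is uniform over them.

The off-diagonal entries of $A_0$ do not depend on $c$. On the later levels, we verified the hypotheses on dependence by strict inequalities. No denominator in~\eqref{eq:interp} vanishes at $c=0$. By induction on $l$, for small $c$ the splittings are those described above, and $P_l=P_l^\circ+O(c)$. Also $A\ge c\,A|_{c=1}$ for $c\le1$, and $\|I_lv\|_2\ge\|v\|_2$. Therefore
\begin{equation}\label{eq:small}
\|I_lv\|_A=1\quad\Longrightarrow\quad c\|v\|_2=O(c^{1/2}),\qquad (I_l^\circ v,I_l^\circ v)_\circ\le1+O(c^{1/2}).
\end{equation}

\begin{lemma}\label{lem:twolevel}
If $c$ is small and $A_l$ has at most $z$ nonzeros per row, then $\rho_l\le1-1/(Cz^3)$.
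\end{lemma}
\begin{proof}
We follow the standard argument of~\cite{RS}. Let $\mathsf D$ be the diagonal of $A_l$, and let $v_{\mathcal C}$ be the restriction of $v$ to the C-points. We claim that
\begin{equation}\label{eq:wap}
\|v-P_lv_{\mathcal C}\|_{\mathsf D}^2\le Cz\,(A_lv,v).
\end{equation}
By~\eqref{eq:small}, it suffices to prove this for $c=0$. If $l\ge2$, an F-point $i$ copies the neighbor $j$ to which it has the largest weight. So $a_{ii}(v_i-v_j)^2\le z|a_{ij}|(v_i-v_j)^2$, and we sum over $i$. If $l\le1$, a face unknown has $a_{ii}\le3H$, so its contribution is bounded by a constant times the $H$-terms of its ring. For a cell, $a_{TT}=\sigma_T\le H$, and the interpolation error is $(p_T-\bar\lambda_T)+\frac14(\lambda_{f'}-\lambda_f)+\frac14(\lambda_{g'}-\lambda_g)$. This proves~\eqref{eq:wap}.

If $v$ is $A_l$-orthogonal to the range of $P_l$, then $(A_lv,v)=(A_lv,v-P_lv_{\mathcal C})$. Thus~\eqref{eq:wap} gives $(A_lv,v)\le Cz\|A_lv\|_{\mathsf D^{-1}}^2$. Let $\mathsf L$ be the lower triangle of $A_l$, including the diagonal, in the order of a sweep. The sweep lowers the energy by $\|\mathsf L^{-1}A_lv\|_{\mathsf D}^2$. This is at least $z^{-2}\|A_lv\|_{\mathsf D^{-1}}^2$, because $\|\mathsf D^{-1/2}\mathsf L\mathsf D^{-1/2}\|_2\le z$. Since $\rho_l$ is the squared norm of $R_l^*(I-\Pi_{l+1})$ on $V_l$, the lemma follows.
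\end{proof}

\section{Analysis of ILU+AMG}
We write $x\lesssim y$ if $x\le(N\Theta)^Cy$ for all sufficiently small $c$. The constant $C$ does not depend on $K$, $D$, the depths, or the ratios.

\subsection{The incomplete factorization}
The cell block $A_{pp}$ is diagonal. By~\eqref{eq:entries}, eliminating a cell creates no fill, so IC($k$) performs these eliminations exactly. For a block unit triangular matrix $U$, we thus have
\begin{equation}\label{eq:block}
A=U^\top\begin{pmatrix}A_{pp}&0\\0&\Sigma\end{pmatrix}U,\qquad
B^{-1}=U^\top\begin{pmatrix}A_{pp}&0\\0&M\end{pmatrix}U,
\end{equation}
where $M=\Sigma+\Delta$ is an incomplete factorization of the Schur complement $\Sigma$. The matrix $\Sigma$ is the graph Laplacian assembled from~\eqref{eq:Z}, plus positive semidefinite element terms of size $O(c)$. For small $c$, the theorem of Meijerink and van der Vorst applies. Hence $B$ is SPD and $\|I-BA\|_A<1$.

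Call two faces of one compartment \emph{neighbors} if they lie in a common tetrahedron. The faces of a compartment are connected under this relation. Neighbors are joined with weight at least $K/4$ in~\eqref{eq:Z}.

\begin{lemma}\label{lem:ic}
For every ordering of the faces, $\|M^{-1}\|_2\lesssim K^{-1}$.
\end{lemma}
\begin{proof}
We first show that a large update is discarded in every compartment. Each compartment contains a horizontal square of sites of side $D_0=4k+8$. A site has twelve faces, whose centroids differ from the center of its cube by at most $3/2$ in each coordinate. So the centroids belonging to the border of the square lie at distance at least $2k+2$ from the vertical axis through its center.

Following the border gives a closed walk of neighbors that winds once around this axis. The walk contains a simple cycle of length $\ell\le48D_0$ with nonzero winding number. Two faces of the cycle that form a pair in the pattern are at horizontal distance at most $\sqrt2(k+1)<2k+2$, so they subtend an angle less than $\pi/3$. Consequently, a triangle of such pairs has winding number zero.

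During elimination, off-diagonal entries remain nonpositive and do not decrease in modulus, and the pivots are at most $3H$. Put $\beta=K/(15H)$. Initially, the entries along the cycle have modulus at least $3H\beta$. Suppose that a face of the cycle is eliminated while its two entries along the cycle have moduli at least $3H\beta^{e}$ and $3H\beta^{e'}$. The update between the two adjacent faces is then at least $3H\beta^{e+e'}$. If it is retained, we obtain a shorter cycle in the pattern with the same winding number. The exponents along this cycle still sum to $\ell$.

This process cannot reach a triangle. Hence the compartment contains faces $i,j$ with $\Delta_{ij}\ge3H\beta^{\ell}$. As $1/\beta=15N\Lambda_0$ and $\ell\le C$, we have $K\lesssim\Delta_{ij}$.

Since $M^{-1}$ is nonnegative, $\lambda_{\min}(M)$ has an eigenvector $v\ge0$ with largest entry one. Then
\[
N\lambda_{\min}(M)\ge v^\top\Sigma v+v^\top\Delta v,
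\]
and both terms are nonnegative. Consider a compartment where $v$ attains the value one. If $v\ge1/2$ throughout it, then $v^\top\Delta v\ge\Delta_{ij}/4$. Otherwise $v$ falls by $1/2$ along a path of at most $N$ neighbors, and $v^\top\Sigma v\ge K/(16N)$.
\end{proof}

\subsection{The reduced iteration}
Let $\chi_j\in V_2^\circ$ be the indicator of $X_j$. Let $W$ be the span of $\chi_1,\dots,\chi_J$ over all chains. If $u\in W$ has the value $u_j$ on $X_j$, so that $u_0=0$, put
\[
|u|^2=\langle u,u\rangle=\sum_{\text{chains}}\ \sum_{j=1}^Jq^j(u_j-u_{j-1})^2 .
\]
This is the energy of the contacts. Different chains are orthogonal in this inner product. On the subspace of one chain, let $F_j$ be the orthogonal projection onto $\chi_j^\perp$, and define
\begin{equation}\label{eq:G}
G_{J+1}=I,\quad G_j=F_jG_{j+1}^\gamma F_j,\quad G=G_1^{\gamma^b},\quad \mu_J(q)=\lambda_{\min}(I-G^2).
\end{equation}
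For $\gamma=1$, $G$ is the error operator of symmetric Gauss--Seidel on a path with conductances $q,q^2,\dots,q^J$.

\begin{lemma}\label{lem:mu}
The function $\mu_J$ is continuous on $(0,\infty)$, and
\[
\mu_J(q)\le2\gamma^b(\gamma/q)^{J-1},\qquad \mu_J(1/9)\ge15/16 .
\]
\end{lemma}
\begin{proof}
Continuity is clear, and $0\le G_j\le I$. Define $u$ by $u_j-u_{j-1}=q^{-j}$. Then $\langle u,\chi_j\rangle=0$ for $j<J$, while $\langle u,\chi_J\rangle=1$ and $|\chi_J|^2=q^J$. So $\langle(I-G_J)u,u\rangle=q^{-J}$. For $j<J$, we use $F_ju=u$ and $1-x^\gamma\le\gamma(1-x)$ to obtain
\[
\langle(I-G_j)u,u\rangle\le\gamma\langle(I-G_{j+1})u,u\rangle .
\]
Likewise $I-G^2\le2\gamma^b(I-G_1)$. Since $|u|^2\ge1/q$, the first bound follows.

By induction, $0\le G\le F_1\cdots F_J\cdots F_1$, which is the symmetric Gauss--Seidel error operator. The Gram matrix of the normalized $\chi_j$ is $I-\mathsf N-\mathsf N^\top$, where $\mathsf N$ is subdiagonal with entries in $[0,\sqrt q]$. In this basis, the operator is $[(I-\mathsf N)(I-\mathsf N)^\top]^{-1}\mathsf N\mathsf N^\top$. For $q=1/9$, its spectral radius is at most $q/(1-\sqrt q)^2=1/4$.
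\end{proof}

\begin{proposition}\label{prop:eig}
Let $K=(N\Theta)^{C}$ with $C$ sufficiently large, and let $c$ be sufficiently small. For every realization and every chain, each of $\Bco A$, $\widehat BA$, and $\widetilde SA$ has an eigenvalue within $(N\Theta)^{-2}$ of $\mu_J(q)$.
\end{proposition}
\begin{proof}
Let $u\in W$ with $|u|=1$. Then $\|u\|_\infty\lesssim1$. By~\eqref{eq:omega}, the energy of $u$ on the outer edges is at most some $\eta\lesssim K^{-1}$, and we may assume $\eta\le1$. Thus
\begin{equation}\label{eq:eta}
1\le(u,u)_\circ\le1+\eta .
\end{equation}
Only contacts and outer edges contribute to $A^\circ u$. Hence $A^\circ u$ vanishes on the cells, and $\|A^\circ u\|_1\lesssim1$.

Expand $E_0$ by~\eqref{eq:cycle} into factors $I-\pi_\varphi$ and $I-\Pi_{l_c}$. To each factor $\Phi$, and also to $\Phi=I-BA$, we assign an operator $\Phi'$ on $W$. If $\Phi$ relaxes a part $X_j$ of type~II, then $\Phi'$ is $F_j$ on that chain and the identity on the others. Otherwise $\Phi'=I$. We claim that
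\begin{equation}\label{eq:step}
\|\Phi u-\Phi'u\|_A\lesssim K^{-1/2}.
\end{equation}
A relaxed basis vector is never constant at $c=0$, so $\pi_\varphi$ is continuous there. For relaxations we may therefore take $c=0$. There are four cases.
\begin{itemize}
\item If $\varphi$ belongs to a cell, then $(u,\varphi)_\circ=0$.
\item Let $\varphi$ belong to a face on level $0$ or $1$, or to a part of type~I. It takes both values $0$ and $1$ on the faces of some compartment, so $(\varphi,\varphi)_\circ\ge K/(4N)$. On the other hand, $|(u,\varphi)_\circ|\le\|A^\circ u\|_1\lesssim1$.
\item If $\varphi=\chi_j$, then by~\eqref{eq:eta} the projections of $u$ onto $\varphi$ in the two inner products differ by at most $2\eta$ in the norm $|\cdot|$.
\item If $\varphi\in V_2^\circ$ is constant on every chain, as it is for type~III, then only outer edges contribute to $(u,\varphi)_\circ$. So $(u,\varphi)_\circ^2\le\eta\,(\varphi,\varphi)_\circ$.
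\end{itemize}
The last case covers all of $V_{l_c}^\circ$. Together with~\eqref{eq:small}, it gives $\|\Pi_{l_c}u\|_A\le\eta^{1/2}+O(c^{1/2})$. Finally, let $u_\lambda$ be the face part of $u$. By~\eqref{eq:block} and Lemma~\ref{lem:ic},
\[
\|BAu\|_A^2\le2(BAu,Au)=2(M^{-1}\Sigma u_\lambda,\Sigma u_\lambda)+O(c^2)\lesssim K^{-1}.
\]
This proves~\eqref{eq:step}.

Every $\Phi$ is nonexpansive in $\|\cdot\|_A$, and every $\Phi'$ is nonexpansive in $|\cdot|$. So the errors~\eqref{eq:step} at most add along a product. The number of factors in $E_0$ is at most $(2\nu N+1)(L+1)\gamma^L\le N^C$. On each chain, the product of the corresponding $\Phi'$ is $G$, because $\chi_j$ occurs only on level $b+j-1$ and $F_j^\nu=F_j$.

Now let $u$ be an eigenvector of $I-G^2$ for $\mu=\mu_J(q)$, with $|u|=1$. For each of the three preconditioners $\mathcal B$, we obtain $\|\mathcal BAu-\mu u\|_A\lesssim K^{-1/2}$. Since $\|u\|_A\ge1$ and $\mathcal BA$ is self-adjoint in $(\cdot,\cdot)_A$, it has an eigenvalue within this distance of $\mu$. It remains to take $K$ to be a sufficiently large power of $N\Theta$.
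\end{proof}

With this choice of $K$, the contrast is at most $(N\Theta)^C$.

\subsection{Proofs of the main results}
In both proofs, the halving property follows from Lemmas~\ref{lem:two} and~\ref{lem:plan}. The assertions on $B$ follow from~\eqref{eq:block}.

\medskip
{\em Proof of Theorem~\ref{thm:cond}.}
Take $D=2^{\lfloor r/4\rfloor}$, and give every chain depth $J=r-s-1$ and ratio $q=\theta D/2$. Since $s\le0.43r+3$, we have $J\ge r/2$ for large $r$. Also $\Theta=q^J\le N^{r}$, which gives the bound on the contrast.

By Lemma~\ref{lem:mu} and Proposition~\ref{prop:eig}, each preconditioned matrix has an eigenvalue at most
\[
2\gamma^b(\gamma/q)^{J-1}+q^{-2J}\le2^{-r^2/8+Cr}.
\]
The operator $E_0$ is singular, because its factors are. Thus $\Bco A$ and $\widetilde SA$ have the eigenvalue one, and $\lambda_{\max}(\widehat BA)\ge1$. As $\log_2N=3r+O(1)$ and $1/8>9/80$, the lower bound follows. Lemma~\ref{lem:twolevel} with $z\le N$ gives the bound on $\rho_l$. \hfill$\square$

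\medskip
{\em Proof of Theorem~\ref{thm:iter}.}
Put $q_*=2^8\gamma$, and let $D$ be the least power of two with $D\ge\max\{2q_*/\theta,\,4k+8\}$. Then $D$, $s$, and $b$ are constants. For an integer $n\le m^3$ to be chosen, we place eigenvalues near the Chebyshev points
\[
x_i=\tfrac14\big(1-\cos(\pi i/n)\big)\ge\tfrac12(i/n)^2,\qquad 1\le i<n .
\]
Let $J_i$ be the least integer with $16^{J_i-1}\ge2\gamma^{b/2}n/i$. Lemma~\ref{lem:mu} gives $\mu_{J_i}(q_*)\le x_i\le\mu_{J_i}(1/9)$. So there is a ratio $q_i\in[1/9,q_*]$ with $\mu_{J_i}(q_i)=x_i$.

We check that these chains fit in the mesh. The $i$th has length $2^{s+J_i+1}\le C_1(n/i)^{1/4}$ for a constant $C_1\ge1$, and this is at most $m$ for large $m$. The lengths sum to at most $\frac43C_1n$. Pack chains of equal depth into common strips. At most one strip per depth is incomplete, so we use at most $\frac43C_1n/m+r$ strips. For
\[
n=\lfloor m^3/(2C_1D)\rfloor,
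\]
this is fewer than the $m^2/D$ available. Fill the remaining space with chains of ratio one. Then $\Theta\le q_*^{\,r}\le N^C$, so the contrast is at most $N^C$.

For (i), it suffices by Lemma~\ref{lem:twolevel} to bound the row lengths. Up to level $b$, all basis vectors have supports of bounded diameter. On level $b+t\le r+2$, each part lies in one strip and spans between $2^t$ and $2^{t+1}$ consecutive slots, and each slot meets at most $D$ parts. So a part is adjacent to $O(D)$ others. On later levels, the parts are congruent boxes of sites, each adjacent to a bounded number of others.

For (ii), Proposition~\ref{prop:eig} gives eigenvalues $x_i'$ of the preconditioned matrix with $|x_i'-x_i|\le1/(2n^2)$. They lie in $[0,\frac12]$. Let $\psi$ be a polynomial of degree at most $d=\lfloor n/8\rfloor$ with $\psi(0)=1$, and let $\Psi\ge1$ be the maximum of $|\psi|$ on $[0,\frac12]$.

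By Bernstein's inequality, the trigonometric polynomial $\psi(\frac14(1-\cos\phi))$ has derivative at most $d\Psi$ in modulus. Every $\phi\in[0,\pi]$ is within $\pi/n$ of some $\pi i/n$ with $1\le i<n$. Hence $|\psi(x_i)|\ge\Psi(1-\pi d/n)$ for some $i$. Markov's inequality gives $|\psi'|\le4d^2\Psi$ on $[0,\frac12]$, so
\[
|\psi(x_i')|\ge\Psi\Big(1-\frac{\pi d}n-\frac{2d^2}{n^2}\Big)\ge1-\frac\pi8-\frac1{32}>\frac12 .
\]
By a theorem of Greenbaum~\cite{Greenbaum}, there is an initial error for which the relative $A$-norm error after $d$ steps of PCG equals $\min_\psi\max_x|\psi(x)|$, where $x$ ranges over the spectrum. The errors decrease monotonically and $d\ge N/C$, which proves (ii). \hfill$\square$

\medskip
The positive off-diagonal entries of the hybrid matrix and the periodicity are not responsible for the failure. The following matrices arise from two-point fluxes with arbitrary positive transmissibilities and no-flow boundaries.

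\begin{corollary}
Theorems~\ref{thm:iter} and~\ref{thm:cond} also hold, with $N=m^3$, when $A$ is $cI$ plus a suitably weighted Laplacian of the nonperiodic $m\times m\times m$ grid. Here the contrast is the ratio of the largest edge weight to the smallest, and IC($k$) may use any ordering.
\end{corollary}
\begin{proof}
Let $\Gamma$ be the grid itself, with one vertex per site, and number the finest level $3$. Keep the value $18m^3$ for $N$ in the weights and estimates. Steps (b)--(d) use only lattice edges within layers and the adjacency of consecutive layers. So Lemmas~\ref{lem:plan} and~\ref{lem:twolevel} hold with the same proofs. Lemma~\ref{lem:ic} holds with $\Sigma=A$ and sites in place of faces. In~\eqref{eq:G}, the exponent $\gamma^b$ becomes $\gamma^s$, which preserves both bounds of Lemma~\ref{lem:mu}. The remaining arguments are unchanged, once the cases involving cells and faces are omitted.
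\end{proof}

\section{Concluding Remarks}
The comparison theorem of~\cite{Hu} cannot be strengthened to a robustness theorem for general tensor permeabilities. On the periodic model problem with small reaction term, the worst-case PCG iteration count has order $N$. This remains true for W-cycles and for any fixed amount of smoothing or fill. Bounded stencils, geometric coarsening, and uniform two-level convergence do not prevent it.

The examples are asymptotic, with large constants, and they do not conflict with the good performance reported in~\cite{Hu} on field data. We do not know whether similar bounds hold for scalar permeabilities or for bounded contrast. Our results also do not cover modified incomplete factorizations, or coarsening that tests the quality of each aggregate, as in~\cite{NN12}.

\end{document}
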